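# Exponentially many levels of simultaneous symmetry breaking in cubic multi-species spherical spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the species of a spherical spin glass are linked by quadratic interactions, a theorem of Bates and Sohn says that they all have the same level of replica symmetry breaking (RSB), as read from the minimizer of the Crisanti–Sommers formula. How large can this common level be? One species with only 2-spin and 3-spin interactions never goes beyond one step, and when nondegenerate finite-step species are weakly coupled, their levels at most add up. One might therefore expect an answer that is linear in the number of species.

We show that the answer is at least exponential. For $2n$ species in arbitrary proportions and without external field, we construct an open set of strictly convex models, with only 2-spin and 3-spin interactions, in which every species is exactly $(2^n-1)$-RSB at a suitable temperature. Each of these models realizes all smaller levels at other temperatures, and its level changes at least $2^{2^{n-1}-1}$ times as it is cooled. The interactions between different species can be taken arbitrarily weak.

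## 1. Introduction and background

The limiting free energy of a spherical spin glass is the minimum of the Crisanti–Sommers (C–S) functional over probability measures [10, 17]. The model is called $k$-RSB if the minimizer is supported on exactly $k+1$ points. Physically, $k$ is the depth of the hierarchy into which the pure states are organized.

For a single species, a deep hierarchy requires a complicated Hamiltonian. The rule of signs of Jagannath and Tobasco [11, Thm. 1.3 and Cor. 1.5] shows that a mixture of degree $d$ has only $O(d)$ components in its support, and that a mixture of degree three is at most 1-RSB. At zero temperature, Zhou [18] proved that a mixture with $r$ terms has at most $r$ steps. Accordingly, known constructions introduce interactions of higher degree for each new level. This is the case for Talagrand's multiscale example [16], and for the exact 2-RSB and 3-RSB examples at zero temperature [2, 18]. It is also the case for the Ising models of Aronow and Lopatto [1], who obtain open $k$-RSB phases for every $k$ from $k+1$ terms of increasing degree.

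With several species, there is one overlap distribution for each. Bates and Sohn [3, 4] established the C–S formula for convex models of this kind, and found that symmetry breaking is *simultaneous*: species that share a quadratic interaction have the same level. Simultaneity has since been proved for vector and Ising spins [8, 12]. Moreover, the C–S formula is now known to hold without convexity and to have a unique minimizer [7, 9]. These results do not say what the common level is.

Simultaneity means that a step created by one species is inherited by all the others. This suggests counting the steps that each species can create and taking the sum. The suggestion is correct for weakly coupled nondegenerate species (Proposition 2.6). It also agrees with the nonhierarchical random energy model of Bolthausen and Kistler [5], where $n$ coordinates produce at most $n$ levels. We ask whether it is correct in general. That is, if the degree of the interactions is fixed, does the common level grow only linearly in the number of species?

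We prove that it does not, already in degree three. The reason is that a species can answer *each* step it inherits with a later step of its own, so that the number of atoms doubles. Furthermore, the temperature selects which inherited steps are answered. During cooling the selection runs through a Gray code, which makes the number of changes of level doubly exponential. The way each new coordinate repeats the previous path in reverse is reminiscent of the Klee–Minty cube [13] and of the long Lasso paths of Mairal and Yu [14], although we use no result from those works.

Here is the plan of the paper.

- In Section 2 we state the main result (Theorem 2.1), along with two situations in which the level is small. We then introduce a piecewise polynomial "reduced problem" and deduce the main result from two propositions about it.
- Section 3 contains the optimality criterion and a stability lemma.
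- In Section 4 we study how one species responds to the steps of the others. Both the doubling and the Gray code appear there.
- Section 5 iterates this response, and Section 6 realizes the reduced problem inside a cubic model.

### 1.1. The setting

Let $\mathscr S$ be a finite set of species, with proportions $\lambda^s>0$ summing to $1$. A configuration $\sigma$ consists of one point $\sigma(s)$ on the sphere of radius $\sqrt{N^s}$ in $\mathbb R^{N^s}$ for each $s$, where $\sum_sN^s=N$ and $N^s/N\to\lambda^s$. The Hamiltonian is a centered Gaussian process with
$$\mathbb E[H_N(\sigma^1)H_N(\sigma^2)]=N\xi\Big(\big(\langle\sigma^1(s),\sigma^2(s)\rangle/N^s\big)_{s\in\mathscr S}\Big).$$
There is no external field anywhere in this paper. We take $\xi$ from the set $\mathcal M_d$ of polynomials in $q=(q^s)_{s\in\mathscr S}$ that have nonnegative coefficients and only monomials of degrees $2,\dots,d$. This set has the topology of convergence of coefficients. At inverse temperature $\beta$, the covariance $\xi$ is replaced by $\beta^2\xi$. We call $\xi$ *strictly convex* if $\nabla^2\xi$ is positive definite on $[0,1]^{\mathscr S}$.

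### 1.2. The Crisanti–Sommers formula

Let $\mathcal P$ be the set of probability measures with compact support in $[0,1)^{\mathscr S}$. Let $\mathcal P^\uparrow\subset\mathcal P$ consist of those whose support is totally ordered, coordinate by coordinate. For $\pi\in\mathcal P$ with marginals $\pi^s$, put
$$\Delta^s_\pi(x)=\int_x^1\pi^s([0,t])\,dt,$$
$$B_\xi(\pi)=\frac12\sum_{s}\lambda^s\int_0^1\Big(\frac1{\Delta_\pi^s(x)}-\frac1{1-x}\Big)dx+\frac12\Big(\xi(\mathbf 1)-\int\xi\,d\pi\Big).$$
On $\mathcal P^\uparrow$ this is the functional $B(\zeta,\Phi)$ of [3], written in terms of $\pi=\zeta\circ\Phi^{-1}$.

**Theorem A** ([3, Thms. 2.2, 2.13 and Cor. 2.3]; uniqueness is [7, Cor. 2.9]). *For $\xi\in\mathcal M_d$, the functional $B_\xi$ has a unique minimizer $\pi_\xi$ in $\mathcal P^\uparrow$. If $\xi$ is strictly convex, then $B_\xi(\pi_\xi)$ is the limiting free energy, and $\pi_\xi$ is also the minimizer of the Parisi formula.*

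Species $s$ is *exactly $k$-RSB* if $\operatorname{Supp}\pi^s_\xi$ has $k+1$ points.

**Theorem B** ([3, Thm. 2.7 and Ex. 2.8]). *If the coefficient of $q^sq^t$ in $\xi$ is positive, then for all $a,b\in\operatorname{Supp}\pi_\xi$, we have $a^s<b^s$ if and only if $a^t<b^t$.*

## 2. Main results

### 2.1. Exponentially many levels

Our models are perturbations of the decoupled covariance
$$\xi_*(q)=\sum_{s\in\mathscr S}\lambda^s\chi(q^s),\qquad \chi(x)=\frac{x^2}2+\frac{x^3}3 .$$
By [11], each species of $\xi_*$ is at most 1-RSB at every temperature.

**Theorem 2.1.** *Let $n\ge1$ and $|\mathscr S|\ge2n$, with arbitrary proportions. Every neighborhood of $\xi_*$ in $\mathcal M_3$ contains a nonempty open set $\mathcal O$ of strictly convex covariances with the following property. There are inverse temperatures $\beta_0<\dots<\beta_T$ and integers $k_0,\dots,k_T$ satisfying*
$$k_0=0,\qquad |k_i-k_{i-1}|=1,\qquad \max_ik_i=2^n-1,\qquad T\ge2^{2^{n-1}-1},\tag{2.1}$$
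*such that for every $\xi\in\mathcal O$ and every $i$, each species of $\beta_i^2\xi$ is exactly $k_i$-RSB.*

**Example 2.2.** With six species, the construction gives the successive levels
$$0,1,2,3,4,5,6,5,6,7,6,5.$$
With twenty species of equal size, it gives one Hamiltonian that reaches 1023-RSB and changes level at least $2^{511}$ times.

**Remark 2.3.** The set $\mathcal O$ is very small, and we do not estimate its size. We make no claim about temperatures between the $\beta_i$. We also prove no upper bound, and we leave open whether the finite levels occurring in $\mathcal M_3$ are at most $C^{|\mathscr S|}$.

### 2.2. Two situations in which the level is small

The first variation of $2B_\xi$ at $\pi$ is the function
$$F_\pi(q)=\sum_s\lambda^s\int_0^{q^s}\frac{q^s-x}{\Delta^s_\pi(x)^2}\,dx-\xi(q),\qquad q\in[0,1)^{\mathscr S}.$$

**Definition 2.4.** The covariance $\xi$ is *regular* if $\pi_\xi$ is finitely supported, the minimizers of $F_{\pi_\xi}$ are exactly the atoms of $\pi_\xi$, and $\nabla^2F_{\pi_\xi}$ is positive definite at each atom.

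This is the analogue of the nondegeneracy condition in [1, Def. 2.3]. Our next two statements are elementary. The first shows that the degree in Theorem 2.1 cannot be lowered. The second shows that the degeneracy of $\xi_*$ is essential.

**Proposition 2.5.** *If $\xi\in\mathcal M_2$, then $\pi_\xi$ is a point mass.*

**Proposition 2.6.** *Let $\xi(q)=\sum_s\lambda^s\xi_s(q^s)\in\mathcal M_d$, where each $\xi_s$ is a regular single-species covariance whose minimizer $\nu_s$ has $k_s+1$ atoms. For all $\xi'\in\mathcal M_d$ near $\xi$, the support of $\pi_{\xi'}$ has at most $1+\sum_sk_s$ points. Equality holds if no two of the distribution functions of the $\nu_s$ share a value in $(0,1)$.*

### 2.3. The reduced problem

Label $n$ of the species by $1,\dots,n$. A *triangular potential* is a polynomial
$$V(X)=\sum_{s=1}^n\lambda^sX_s^4\,\alpha_s(X),\qquad \alpha_s(X)=c_{ss}X_s-c_{s0}-\sum_{1\le t<s}c_{st}X_t,$$
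where all $c_{st}$ are positive and the degree-five part of $V$ is positive on $[0,\infty)^n\setminus\{0\}$. The sum $V_r$ of the first $r$ terms is a triangular potential in $X_1,\dots,X_r$.

**Definition 2.7.** A *$k$-step solution* for $V$ consists of numbers $\delta_1,\dots,\delta_n$, points $0=X^0,X^1,\dots,X^k$ that increase strictly in every coordinate, and numbers $0=M_0<\dots<M_{k+1}$, with the following property. The function
$$G(X)=V(X)+\sum_{s=1}^n\lambda^su_s(X_s),\qquad u_s(x)=\delta_sx^2+\sum_{i=0}^k(M_{i+1}-M_i)(x-X_s^i)_+^3,$$
satisfies
$$G(X^i)=0,\quad\nabla G(X^i)=0,\quad\nabla^2G(X^i)>0,\quad\text{and }G>0\text{ elsewhere on }[0,\infty)^n.\tag{2.2}$$
We call $X^k$ the *endpoint* and $M_i$ the *height* of $X^i$.

The Hessian condition at the origin gives $\delta_s>0$. A solution remains a solution if $M_{k+1}$ is increased. When $n=0$, we allow only the trivial solution with $k=0$.

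Temperature enters through the endpoint. Fix *thresholds* $0<\tau_1<\dots<\tau_n$. Let $\theta\ge0$ differ from all thresholds, and let $r$ be the number of thresholds below $\theta$. We say that $(V,\tau)$ *has level $k$ at $\theta$* if $V_r$ has a $k$-step solution with endpoint $(\theta-\tau_s)_{s\le r}$.

**Proposition 2.8.** *For each $n\ge1$, there are a triangular potential $V$, thresholds $\tau$, numbers $0=\theta_0<\dots<\theta_T$, and integers $k_i$ satisfying (2.1), such that $(V,\tau)$ has level $k_i$ at $\theta_i$ for every $i$.*

**Proposition 2.9.** *Assume $|\mathscr S|\ge2n$ and fix $(V,\tau)$. There are covariances $\xi_{\varepsilon,\ell}\in\mathcal M_3$, defined for small $\varepsilon,\ell>0$ and tending to $\xi_*$ as $(\varepsilon,\ell)\to0$, such that the following holds for each sufficiently small $\varepsilon$. If $(V,\tau)$ has level $k$ at $\theta$, then for all sufficiently small $\ell$, the covariance $(1+\ell^2\theta)^2\xi_{\varepsilon,\ell}$ is regular and its minimizer has $k+1$ atoms.*

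*Proof of Theorem 2.1.* Take $(V,\tau)$ from Proposition 2.8, and put $\beta_i=1+\ell^2\theta_i$. Choose $\varepsilon$ and then $\ell$ so small that Proposition 2.9 applies at every $\theta_i$, and that $\xi_{\varepsilon,\ell}$ lies in the interior of the given neighborhood. Since $\xi_*$ is strictly convex, we may assume that this whole neighborhood consists of strictly convex covariances.

By the stability of regular covariances (Lemma 3.2 below), the minimizer for $\beta_i^2\xi$ has $k_i+1$ atoms for every $i$ and all $\xi$ near $\xi_{\varepsilon,\ell}$. Let $\mathcal O$ consist of those nearby $\xi$ whose coefficients are all positive. By Theorem B, distinct atoms then differ in every coordinate, so each marginal has $k_i+1$ atoms. ∎

## 3. Optimality and stability

The following criterion is the multi-species form of Talagrand's [17, Prop. 2.1]; see also [11]. The idea of relaxing the problem from $\mathcal P^\uparrow$ to $\mathcal P$ comes from Chen, Issa, and Mourrat [6, 7].

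**Lemma 3.1.** *A measure $\pi\in\mathcal P^\uparrow$ equals $\pi_\xi$ if and only if every point of its support minimizes $F_\pi$. Moreover, every minimizer $q$ of $F_\pi$ satisfies $\nabla F_\pi(q)=0$ and $q^s/(1-q^s)\le\partial_s\xi(\mathbf 1)/\lambda^s$.*

*Proof.* For $\pi,\pi'\in\mathcal P$, we have $(\Delta_\pi^s-\Delta^s_{\pi'})(x)=\int(q^s-x)_+\,d(\pi'-\pi)$. Hence
$$2B_\xi(\pi')-2B_\xi(\pi)=\int F_\pi\,d(\pi'-\pi)+\sum_s\lambda^s\int_0^1\frac{(\Delta^s_{\pi'}-\Delta^s_\pi)^2}{(\Delta_\pi^s)^2\Delta^s_{\pi'}}\,dx,\tag{3.1}$$
which proves sufficiency.

Among measures with given marginals, the one in $\mathcal P^\uparrow$ maximizes the mass of every upper orthant, and hence the integral of every monomial. So $\pi_\xi$ minimizes $B_\xi$ on all of $\mathcal P$. Take $\pi=\pi_\xi$ and $\pi'=(1-t)\pi+t\delta_q$ in (3.1), and let $t\downarrow0$. This gives $F_\pi(q)\ge\int F_\pi\,d\pi$ for every $q$, which proves necessity.

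If $q^s=0$, then $\partial_sF_\pi(q)=-\partial_s\xi(q)\le0$. The gradient therefore vanishes even at minimizers on the boundary. The last assertion follows from $\partial_sF_\pi(q)=0$ and $\Delta^s_\pi(x)\le1-x$. ∎

**Lemma 3.2.** *Suppose the set $\mathcal Z$ of minimizers of $F_{\pi_\xi}$ is finite, with positive definite Hessian at each of its points. Fix sufficiently small disjoint balls centered at these points. For all $\xi'\in\mathcal M_d$ near $\xi$, the support of $\pi_{\xi'}$ lies in the union of the balls. It has at most one point in each ball, and exactly one if the center is an atom of $\pi_\xi$.*

*Proof.* Let $\xi'\to\xi$, and let $F'$ be the first variation for $\xi'$ at $\pi_{\xi'}$. By Lemma 3.1, the minimizers of $F'$, and hence the support of $\pi_{\xi'}$, stay in a fixed cube $[0,\bar q]^{\mathscr S}$ with $\bar q<1$. On measures supported in this cube, $B$ is jointly continuous and $\mathcal P^\uparrow$ is weakly closed. Uniqueness then gives $\pi_{\xi'}\to\pi_\xi$.

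Consequently the functions $\Delta^s$ converge uniformly, and $F'\to F_{\pi_\xi}$ in $C^2$ on compact sets. So the minimizers of $F'$ eventually lie in the balls, and $F'$ is strictly convex on the part of each ball in $[0,1)^{\mathscr S}$. Weak convergence supplies a point of the support near each atom of $\pi_\xi$. ∎

*Proof of Proposition 2.5.* Suppose $a\le b$ are distinct points of the support, and let $g(t)=F_{\pi_\xi}(a+t(b-a))$. Then $g'(0)=0$ and $g''(0)\ge0$. Since $\nabla^2\xi$ is constant and $\Delta^s$ is strictly decreasing on $[a^s,1)$, the function $g''$ is strictly increasing. Thus $g(1)>g(0)$, contradicting Lemma 3.1. ∎

*Proof of Proposition 2.6.* Let $\pi\in\mathcal P^\uparrow$ have marginals $\nu_s$. Then $F_\pi$ is a sum of functions of one variable, and its minimizers form the grid $\mathcal Z=\prod_s\operatorname{Supp}\nu_s$. Hence $\pi=\pi_\xi$ and Lemma 3.2 applies. The centers of the balls meeting $\operatorname{Supp}\pi_{\xi'}$ form a chain in $\mathcal Z$, and a chain has at most $1+\sum_sk_s$ points. Under the last hypothesis, $\pi$ already has that many atoms. ∎

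## 4. The response of one species

In this section, a species is subjected to the potentials
$$P_j(x)=x^5-2Y_jx^4,\qquad0\le j<K,$$
where $P_j$ acts between heights $M_j$ and $M_{j+1}$. Here $Y_j>0$ and $0=M_0<\dots<M_K$. One should think of $M_1,\dots,M_{K-1}$ as the heights at which the other species take their steps.

**Definition 4.1.** Let $0\in J\subset\{0,\dots,K-1\}$. A *response of type $J$* consists of a number $\delta$, points
$$0=a_0\le b_0<a_1\le b_1<\dots<a_{K-1}\le b_{K-1},$$
and numbers $\mu_j$. For $j\in J$ we require $a_j<b_j$ and $M_j<\mu_j<M_{j+1}$. For $j\notin J$ we require $a_j=b_j$ and $\mu_j=M_{j+1}$. Finally, with
$$u(x)=\delta x^2+\sum_j\big[(\mu_j-M_j)(x-a_j)_+^3+(M_{j+1}-\mu_j)(x-b_j)_+^3\big],$$
the minimizers of $f_j=P_j+u$ on $[0,\infty)$ must be exactly $a_j$ and $b_j$, with $f_j'=0$ and $f_j''>0$ there. The *endpoint* is $R_J=b_{K-1}$.

### 4.1. Existence and ordering of responses

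We call the data *$\eta$-separated* if
$$Y_{j-1}Y_j\le\eta M_j\quad\text{and}\quad M_j\le\eta Y_j^2\quad(1\le j<K),\qquad Y_{K-1}^2\le\eta M_K.$$
For $\eta<1$, this implies $Y_{j-1}\le\eta^2Y_j$ for $1\le j<K$, and $M_j\le\eta Y_j^2\le\eta^2M_{j+1}$ for $0\le j<K$.

**Proposition 4.2.** *There are absolute constants $\eta_0,C>0$ such that the following holds for $\eta$-separated data with $\eta\le\eta_0$. One can choose a response of each of the $2^{K-1}$ types so that:*

*(a) We have $a_j\le4Y_{j-1}$ for $j\ge1$, and $|b_j/Y_j-1|+|\mu_j/Y_j^2-1|\le C\eta$ for $j\in J$.*

*(b) The endpoints $R_J$ are distinct. When the types are listed by increasing endpoint, the first is $\{0\}$, and consecutive types differ by adding or removing one element.*

*Proof.* We build $u$ from left to right. A *state* at stage $j$ is a pair $(x,\kappa)$, recording a point at which $f_j'(x)=0$ and $f_j''(x)=\kappa$. We write $v=\kappa-P_j''(x)$ for the corresponding value of $u''(x)$. Define
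$$\Omega_j^-=[0,\eta Y_j)\times(0,\eta Y_j^3),\qquad\Omega_j=(0,2Y_j)\times(0,3Y_j^3).$$

*The forced move.* Let $j\ge1$, and start from a state $(b,\kappa)\in\Omega_{j-1}$ at stage $j-1$. If we continue with $u'''=6M_j$, then to the right of $b$ the function $f_j'$ equals
$$h(x)=P_j'(x)-P_{j-1}'(b)+v(x-b)+3M_j(x-b)^2.\tag{4.1}$$
We have $-8Y_jb^3\le h(b)<0$ and $-24Y_jb^2\le h'(b)\le\kappa$. By separation, $h''=6M_j+60x^2-48Y_jx$ lies in $[5M_j,7M_j]$ on $[b,2b]$. Therefore
$$h(2b)\ge b^2\big(\tfrac52M_j-32Y_jb\big)>0.$$
So $h$ has a unique zero $a\in(b,2b)$, and $h<0$ on $[b,a)$. Moreover,
$$0<\kappa_1:=h'(a)\le3Y_{j-1}^3+14M_jY_{j-1}<\eta Y_j^3.$$
Since $a<4Y_{j-1}<\eta Y_j$, we obtain a smooth map $(b,\kappa)\mapsto(a,\kappa_1)$ from $\Omega_{j-1}$ to $\Omega_j^-\cap\Omega_j$.

*The free move.* Start from $(a,\kappa)\in\Omega_j^-$ at stage $j$. Measuring $x$, heights, and $f_j$ in units of $Y_j$, $Y_j^2$, and $Y_j^5$, we may assume $Y_j=1$. If we continue with $u'''=6\mu$, then
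$$f_j(a+t)-f_j(a)=\tfrac\kappa2t^2+(\mu+10a^2-8a)t^3+(5a-2)t^4+t^5.$$
This equals $t^2(t-\rho)^2(t+e)$ exactly when
$$\rho=1-\tfrac52a+\tfrac12e,\qquad2\rho^2e=\kappa,\qquad\mu=\rho^2-2\rho e+8a-10a^2.\tag{4.2}$$
There is a unique solution with $e>0$. It is smooth in $(a,\kappa)$, and it satisfies $e\le\eta$ and $\mu=1+O(\eta)$. In particular, $M_j<\mu<M_{j+1}$. The new state is
$$(b,\kappa_2)=\big(1-\tfrac32a+\tfrac12e,\ 2\rho^2(\rho+e)\big)\in\Omega_j.\tag{4.3}$$

*The construction.* Take $\delta=\eta Y_0^3/4$, so that the initial state $(a_0,\kappa)=(0,2\delta)$ lies in $\Omega_0^-$. For $j\ge1$, reach $a_j$ from $b_{j-1}$ by the forced move. If $j\in J$, obtain $b_j$ and $\mu_j$ by the free move. Otherwise stay at $a_j$. Part (a) follows from the estimates above.

We check by induction on $j$ that $a_j$ and $b_j$ are the only minimizers of $f_j$. Let $\rho,e,\mu$ be the parameters of the free move from $a_j$, in the original units, whether or not that move is made. All later terms of $u$ are nonnegative, so for $t\ge0$,
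$$f_j(a_j+t)-f_j(a_j)\ge t^2(t-\rho)^2(t+e)+(\mu_j-\mu)t^3.$$
Here $\mu_j=\mu$ if $j\in J$, and $\mu_j>\mu$ otherwise. This settles $x\ge a_j$. If $j\ge1$, then $f_j$ is strictly decreasing on $[b_{j-1},a_j]$. For $0\le x\le b_{j-1}$, the induction hypothesis gives
$$f_j(x)-f_j(b_{j-1})=f_{j-1}(x)-f_{j-1}(b_{j-1})+2(Y_j-Y_{j-1})(b_{j-1}^4-x^4)\ge0.$$
We have thus constructed a response of each type.

To prove (b), call a piecewise smooth path of states in $\Omega_j$ *rising* if
$$\dot x>0\qquad\text{and}\qquad\dot v\le6M_{j+1}\dot x.$$
A single point also counts as a rising path.

**Claim 4.3.** *Let $\Gamma$ be a rising path in $\Omega_{j-1}$. Let $\Gamma_1$ be its image under the forced move, and let $\Gamma_2$ be the image of $\Gamma_1$ under the free move. Then $\Gamma_1$, the segment from the end of $\Gamma_1$ to the end of $\Gamma_2$, and the reversal of $\Gamma_2$ are all rising in $\Omega_j$.*

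*Proof.* Differentiating $h(a)=0$ along $\Gamma$, using (4.1), gives
$$\kappa_1\dot a=\kappa\dot b+(a-b)(6M_j\dot b-\dot v)>0.$$
The new value of $u''$ is $v_1=v+6M_j(a-b)$. Hence
$$\dot a>0,\qquad\dot v_1\le6M_j\dot a,\tag{4.4}$$
and in particular $\Gamma_1$ is rising.

Now rescale so that $Y_j=1$, which makes $M_j\le\eta$ and $M_{j+1}\ge1/\eta$. Since $P_j'''(a)\le0$, (4.4) gives $\dot\kappa_1\le6\eta\dot a$. Differentiating (4.2), with $\kappa_1$ in place of $\kappa$, yields
$$2\rho(\rho+e)\dot e=\dot\kappa_1+10\rho e\,\dot a,$$
and so $\dot e\le\dot a$. By (4.3), the position $b_2$ along $\Gamma_2$ satisfies
$$\dot b_2=-\tfrac32\dot a+\tfrac12\dot e\le-\dot a<0,\qquad|\dot e|=|2\dot b_2+3\dot a|\le5|\dot b_2|.$$
The value $v_2$ of $u''$ along $\Gamma_2$ is a fixed polynomial in $(a,e)$. Thus $|\dot v_2|\le C|\dot b_2|\le6M_{j+1}|\dot b_2|$, so the reversal of $\Gamma_2$ is rising.

Finally, parametrize the segment linearly by $[0,1]$ in the coordinates $(x,\kappa)$. Then $\dot x\ge1/2$ and $|\dot\kappa|\le3$, whence $|\dot v|\le C\dot x\le6M_{j+1}\dot x$. □ (Claim)

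Let $\mathcal J_0$ be the list whose only entry is $\{0\}$. Let $\mathcal J_j$ be the list $\mathcal J_{j-1}$, followed by its reversal with $j$ added to each set. This is the reflected Gray code, in which consecutive sets differ in one element. By induction and Claim 4.3, there is a rising path in $\Omega_j$ that visits the states reached after stage $j$ in the order $\mathcal J_j$. Position increases strictly along a rising path, so $j=K-1$ gives (b). ∎

### 4.2. The linearized equations

We will perturb solutions using a standard consequence of Brouwer's theorem.

**(P)** *Suppose a $C^1$ map $\mathcal H$ between Euclidean spaces of equal dimension vanishes at $z_0$ and has invertible derivative there. If continuous maps converge to $\mathcal H$ uniformly near $z_0$, then they eventually have zeros, and these can be chosen to converge to $z_0$.*

The invertibility we need reflects the convexity in (3.1); compare [1, Lem. 2.6]. The two systems below are square, and they are polynomial as long as the order of the points is preserved.

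**Lemma 4.4.** *(a) At a $k$-step solution, the system*
$$G(X^i)=0,\quad\nabla G(X^i)=0\quad(1\le i\le k),\qquad X^k=\text{a given point},$$
*has invertible derivative in the unknowns $(\delta_s)_s$ and $(X^i,M_i)_{1\le i\le k}$.*

*(b) At a response of type $J$, the system*
$$f_j'(a_j)=0\ \ (j\ge1),\qquad f_j'(b_j)=0,\ \ f_j(b_j)=f_j(a_j)\ \ (j\in J),\qquad b_{K-1}=\text{a given number},$$
*has invertible derivative in the unknowns $\delta$, $(a_j)_{j\ge1}$, and $(b_j,\mu_j)_{j\in J}$.*

*Proof.* Consider $u(x)=\delta x^2+\sum_{i=0}^k(m_{i+1}-m_i)(x-x_i)_+^3$, where $0=x_0<\dots<x_k$ and $0=m_0<\dots<m_{k+1}$. Let $\phi$ be the derivative of $u$ in a direction $(\dot\delta,(\dot x_i,\dot m_i)_{1\le i\le k})$. Then $\phi$ is $C^1$, with $\phi(0)=\phi'(0)=0$ and $\phi''(0+)=2\dot\delta$. We have $\phi'''=6\dot m_i$ on $(x_{i-1},x_i)$, and $\phi''$ jumps by $-6(m_{i+1}-m_i)\dot x_i$ at $x_i$. If $\phi'(x_k)=0$, integration by parts gives
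$$\frac16\int_0^{x_k}(\phi'')^2=\sum_{i=1}^{k-1}(m_{i+1}-m_i)\dot x_i\phi'(x_i)-\sum_{i=1}^k\dot m_i\big(\phi(x_i)-\phi(x_{i-1})\big).\tag{4.5}$$
If this integral vanishes and $\dot x_k=0$, then the whole direction is zero.

For (a), a direction in the kernel satisfies
$$\dot X^k=0,\qquad\sum_s\lambda^s\phi_s(X_s^i)=0,\qquad\lambda^s\phi_s'(X^i_s)=-\big(\nabla^2G(X^i)\dot X^i\big)_s.$$
Sum (4.5) over $s$ with weights $\lambda^s$. The second sum disappears, and the first becomes
$$-\sum_i(M_{i+1}-M_i)\langle\dot X^i,\nabla^2G(X^i)\dot X^i\rangle\le0.$$
So the direction is zero.

For (b), let the $x_i$ list the distinct points $a_j,b_j$, and again take a direction in the kernel. On $(b_{j-1},a_j)$ the height $M_j$ is fixed. For $j\in J$ we have $\phi(b_j)=\phi(a_j)$. So the second sum in (4.5) vanishes. Also $\dot x_k=0$, and $\phi'(x_i)=-f_j''(x_i)\dot x_i$ for the relevant $j$. Hence the first sum is nonpositive, and the direction is zero. ∎

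## 5. Solution of the reduced problem

In Section 4 the new species had no effect on the old ones. We now restore that effect, keeping it small by giving the new species small overlaps.

Let $V$ be a triangular potential in $n\ge0$ variables, and let $Y$ be an affine function on $\mathbb R^n$ with positive coefficients, including the constant term. For $\sigma>0$, write $X_{n+1}=\sigma x$ and $w=\lambda^{n+1}\sigma^3$, and define
$$V^\sigma(X,\sigma x)=V(X)+w\big(x^5-2Y(X)x^4\big).$$
This corresponds to $\alpha_{n+1}=\sigma^{-2}X_{n+1}-2\sigma^{-1}Y(X)$. On the orthant, the degree-five part of $V^\sigma$ is at least $c|X|^5+w(x^5/2-C|X|^5)$. So $V^\sigma$ is triangular for small $\sigma$.

**Lemma 5.1.** *Suppose $V$ has a $(K-1)$-step solution with points $X^j$ and heights $M_j$. Suppose the data $Y_j=Y(X^j)$ and $M_0,\dots,M_K$ admit a response of type $J$. Let $X^\sigma_{\rm end}$ be any points converging to $X^{K-1}$ as $\sigma\to0$.*

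*Then for small $\sigma$, the potential $V^\sigma$ has a $(K-1+|J|)$-step solution with endpoint $(X^\sigma_{\rm end},\sigma R_J)$. As $\sigma\to0$, its points converge, in the coordinates $(X,x)$, to $(X^j,a_j)$ for $0\le j<K$ and $(X^j,b_j)$ for $j\in J$. Their heights converge to $M_j$ and $\mu_j$, respectively.*

*Proof.* We look for points of the form
$$\mathsf a^j=(X^j,a_j)\quad(0\le j<K),\qquad\mathsf b^j=(X^j+wW^j,b_j)\quad(j\in J),$$
with heights $M_j$ and $\mu_j$, and with quadratic coefficients $\delta_1,\dots,\delta_n,\sigma\delta$. We keep $\mathsf a^0=0$, $M_0=0$, and $M_K$ fixed. The unknowns form three groups: those of Lemma 4.4(a), those of Lemma 4.4(b), and the vectors $W^j$.

The hypotheses give base values for the first two groups. For the third, define base values by
$$\nabla^2G(X^j)W^j=2(b_j^4-a_j^4)\nabla Y.\tag{5.1}$$
The matrix here is positive definite with nonpositive off-diagonal entries, so its inverse has nonnegative entries and positive diagonal. Hence all coordinates of $W^j$ are positive. For small $\sigma$ and unknowns near the base values, our points therefore increase strictly in every coordinate.

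The function of Definition 2.7 now takes the form
$$G^\sigma(X,x)=G_1(X)+w\,g(X,x),\qquad g(X,x)=x^5-2Y(X)x^4+u(x).$$
As $\sigma\to0$, the function $G_1$ converges in $C^2$ on bounded sets, uniformly in the unknowns, to the function $G$ built from the first group. We impose three groups of equations.

1. For $j\ge1$, we require $G^\sigma(\mathsf a^j)=0$ and $\nabla_XG^\sigma(\mathsf a^j)=0$. The $X$-part of the last point is $X^\sigma_{\rm end}$.
2. At every nonzero point, we require $\partial_xg=0$. For $j\in J$, we require $w^{-1}[G^\sigma(\mathsf b^j)-G^\sigma(\mathsf a^j)]=0$. The $x$-part of the last point is $R_J$.
3. For $j\in J$, we require $w^{-1}[\nabla_XG^\sigma(\mathsf b^j)-\nabla_XG^\sigma(\mathsf a^j)]=0$.

These equations converge uniformly as $\sigma\to0$. The first group tends to the system of Lemma 4.4(a), and the third tends to (5.1). The second tends to the system of Lemma 4.4(b), except that $\nabla G(X^j)\cdot W^j$ is added to $f_j(b_j)-f_j(a_j)$. This extra term and its derivative in $W^j$ vanish at the base values.

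The limiting derivative is thus block triangular with invertible diagonal blocks. By (P), the equations have solutions converging to the base values. All the resulting points, including the origin, are critical points of $G^\sigma$ with value zero.

It remains to verify the rest of (2.2). In a small fixed ball around each limiting point,
$$\nabla^2G^\sigma=\begin{pmatrix}\nabla^2G_1+O(w)&O(w)\\O(w)&w\,\partial_x^2g\end{pmatrix},$$
where $\nabla^2G_1$ and $\partial_x^2g$ are bounded below by a positive constant. This matrix is positive definite for small $w$. So $G^\sigma$ is positive in the ball, except at the point we constructed.

Finally, let $(X,x)$ minimize $G^\sigma$ on the orthant; a minimizer exists by coercivity. Since $G^\sigma(X,x)\le0$ and $g\ge x^5/2-C(1+|X|^5)$, the point $X$ stays bounded as $\sigma\to0$. Any limit of it satisfies $G\le0$, and is therefore some $X^j$. The coordinate $x$ minimizes $g(X,\cdot)$. It is thus bounded too, and its limits along the same subsequence minimize $f_j$. So $(X,x)$ eventually lies in one of the balls, which proves (2.2). ∎

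*Proof of Proposition 2.8.* We prove by induction on $n$ that, for every $\Lambda>1$, the proposition holds with the following addition. There is an index $i_*$ with $k_{i_*}=2^n-1$ and $\theta_{i_*}$ above all thresholds. There is also an affine function $Z$ with positive coefficients, such that the solution at $\theta_{i_*}$ satisfies
$$Z(X^j)>\Lambda Z(X^{j-1}),\qquad\Big|\frac{M_j}{Z(X^j)^2}-1\Big|<\frac1\Lambda\qquad(1\le j<2^n).\tag{5.2}$$
We start at $n=0$ with $T=0$ and $Z=1$, omitting the lower bound on $T$.

To pass from $n$ to $n+1$ with a given $\Lambda$, use the induction hypothesis with a much larger $\Lambda'$. Put
$$K=2^n,\qquad Y=(\Lambda')^{1/3}Z,\qquad\eta=2(\Lambda')^{-1/3}.$$
By (5.2), after increasing $M_K$, the data $Y_j=Y(X^j)$ and $M_j$ are $\eta$-separated. Proposition 4.2 supplies responses of all $2^{K-1}$ types.

Use the potential $V^\sigma$ and the new threshold $\tau_{n+1}=\theta_{i_*}+\sigma$. Retain $\theta_0,\dots,\theta_{i_*}$, whose levels are unchanged because they lie below $\tau_{n+1}$. Discard the later $\theta_i$, and append the numbers
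$$\theta_J=\tau_{n+1}+\sigma R_J$$
in increasing order. The endpoint required at $\theta_J$ is
$$\big(X^{K-1}+\sigma(1+R_J)\mathbf 1,\ \sigma R_J\big).$$
By Lemma 5.1, one sufficiently small $\sigma$ gives level $K-1+|J|$ at $\theta_J$ for every $J$.

By Proposition 4.2(b), the first appended level is $K=k_{i_*}+1$, and consecutive levels differ by one. The largest is $2K-1$, attained at $J=\{0,\dots,K-1\}$. We appended $2^{2^n-1}$ terms, so (2.1) holds for $n+1$.

To recover (5.2), take this full set $J$ and the affine function $Z(X)+x$. By Proposition 4.2(a),
$$Z(X^j)+a_j=(1+O(\eta))Z(X^j),\qquad Z(X^j)+b_j=(1+O(\eta))Y_j,\qquad\mu_j=(1+O(\eta))Y_j^2.$$
At the limiting points of Lemma 5.1, consecutive values of $Z+x$ therefore have ratio at least $(\Lambda')^{1/3}/2$. Each nonzero height is $1+O(\eta)$ times the square of the corresponding value. Choosing $\Lambda'$ large and then $\sigma$ small gives (5.2) for $n+1$. ∎

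## 6. Realization by cubic interactions

It remains to prove Proposition 2.9. For $\xi_*$ and $\pi=\delta_0$, the first variation is $\sum_s\lambda^s\sum_{p\ge4}(q^s)^p/p$. We need to cancel its terms of degrees four and five and put $V$ in their place. To do so with cubic interactions, we give each species $s\le n$ a partner $s'$ whose overlap follows the square of $q^s$, up to a constant factor. This is the familiar device of lowering a degree with an auxiliary variable, as in the Hubbard–Stratonovich transformation [15].

### 6.1. The covariance

Let $\mathscr R$ be the set of species other than $1,\dots,n,1',\dots,n'$. Put
$$\gamma=1-\ell,\qquad L_s=1-\ell^2\tau_s,\qquad x_s=L_sq^s,\qquad z_s=\varepsilon q^{s'},\qquad y_s=\frac{\gamma x_s}5-\varepsilon\ell\,\alpha_s(x/\ell),$$
and define
$$\xi_{\varepsilon,\ell}(q)=\sum_{s=1}^n\lambda^s\Big(\frac{x_s^2}2+\frac{\gamma x_s^3}3+\frac{\gamma x_s^2z_s}2-\frac{1-4y_s}4z_s^2\Big)+\sum_{s=1}^n\lambda^{s'}\chi(q^{s'})+(1-\varepsilon)\sum_{t\in\mathscr R}\lambda^t\chi(q^t).$$
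For small $\varepsilon$ and $\ell$, the affine function $y_s$ has nonnegative coefficients, and $1-4y_s\ge1/10$ on $[0,1]^n$. The term $-\lambda^sz_s^2/4$ is outweighed by the quadratic term of $\lambda^{s'}\chi(q^{s'})$. Hence $\xi_{\varepsilon,\ell}\in\mathcal M_3$, and clearly $\xi_{\varepsilon,\ell}\to\xi_*$.

From now on, $\varepsilon$ is fixed and $\ell\to0$. Constants may depend on $\varepsilon$ unless we say otherwise. We use coordinates $(X,\omega)$ defined by
$$x_s=\ell X_s,\qquad z_s=\frac{\gamma x_s^2}{1-4y_s}+\ell^{5/2}\omega_s.\tag{6.1}$$

### 6.2. The candidate measure

Suppose $(V,\tau)$ has level $k$ at $\theta$, and put $\beta=1+\ell^2\theta$. Take the corresponding solution for $V_r$. For $s>r$, set $X_s^i=0$ and $u_s(x)=\delta_*x^2$.

If the constant $\delta_*$ is large, then $G=V+\sum_{s\le n}\lambda^su_s$ still satisfies (2.2). Indeed, $V>0$ outside a bounded subset of the orthant, all $u_s$ are nonnegative, and on that bounded set $\delta_*X_s^2\ge2X_s^4|\alpha_s(X)|$.

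Regard $\delta_s,X_s^i,\omega_s^i,M_i$, for $s\le r$ and $1\le i\le k$, as unknowns near their values in the solution, with base value $\omega_s^i=0$. Keep $M_{k+1}$ fixed. Let $q_0=0$, and let $q_i$ be the point with coordinates $(X^i,\omega^i)$, all remaining coordinates being zero. Define $\pi=\sum_{i=0}^kp_i\delta_{q_i}$ by
$$\beta(p_0+\dots+p_{i-1})=\gamma+3\varepsilon\ell^2M_i\quad(1\le i\le k),\qquad\sum_ip_i=1.$$
For small $\ell$, all weights are positive. Since $z_s=\ell^2((X_s^i)^2+o(1))$ at $q_i$, we also have $\pi\in\mathcal P^\uparrow$. If $r=0$, there are no unknowns and $\pi=\delta_0$.

Set
$$D_s(x)=\beta L_s\Delta_\pi^s(x/L_s),\qquad\widetilde D_s(x)=1-\gamma x-\tfrac12\varepsilon\ell^3u_s''(x/\ell).$$
For $s\le r$, we impose the matching condition
$$\ell^{-2}\big(D_s(0)-\widetilde D_s(0)\big)=0.\tag{6.2}$$
We have $D_s(0)=\beta L_s-\ell\sum_i\beta p_iX_s^i$. Here $\beta p_k=\ell+O(\ell^2)$, while $p_i=O(\ell^2)$ for $0<i<k$. So (6.2) reads
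$$\theta-\tau_s-X_s^k+O(\ell)=0.\tag{6.3}$$
This is how the temperature prescribes the endpoint.

For $s\le r$, the functions $D_s$ and $\widetilde D_s$ have the same slopes on $[0,\ell X_s^k]$. Beyond this interval their slopes are $-\beta$ and $-\gamma-3\varepsilon\ell^2M_{k+1}$, and the first is smaller. For $s>r$, we have
$$D_s(x)=\beta(L_s-x)\le1-\gamma x-\ell^2(\tau_s-\theta).$$
Thus, under (6.2) and for small $\ell$,
$$0<D_s\le\widetilde D_s\le1-\gamma x\ \text{ on }[0,L_s),\qquad D_s=\widetilde D_s\ \text{ on }[0,\ell X_s^k]\text{ if }s\le r.\tag{6.4}$$

### 6.3. Verification of optimality

Write $I[D](x)=\int_0^x(x-t)D(t)^{-2}dt$, and note that $I[1-\gamma t](x)=\sum_{p\ge2}\gamma^{p-2}x^p/p$. Let $F_\pi$ be the first variation for $\beta^2\xi_{\varepsilon,\ell}$.

A species $t\in\mathscr R$ contributes to $\beta^{-2}F_\pi$ a function of $q^t$ alone. That function vanishes to first order at $0$ and has second derivative at least $\lambda^t\varepsilon/2$. We may therefore omit these species. Completing the square in $z_s$, we find
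$$\beta^{-2}F_\pi=\widetilde F+Q,\qquad Q=\sum_{s=1}^n\lambda^s\big(I[D_s]-I[\widetilde D_s]\big)(x_s),$$
$$\widetilde F=\sum_{s=1}^n\Big[\lambda^s\Big(U_s(x_s)+A_s(x)+\frac{1-4y_s}4\ell^5\omega_s^2\Big)+\lambda^{s'}E_s(q^{s'})\Big],\tag{6.5}$$
where
$$U_s=I[\widetilde D_s]-I[1-\gamma t],\qquad E_s=I[\beta\Delta_\pi^{s'}]-\chi,\qquad A_s=\sum_{p\ge4}\frac{\gamma^{p-2}x_s^p}p-\frac{\gamma^2x_s^4}{4(1-4y_s)}.$$
We extend $\Delta_\pi^{s'}$ as a constant to the left of $0$, so that (6.5) also makes sense when $z_s<0$. Expanding a geometric series gives the exact identity
$$A_s=\sum_{p\ge6}\Big(\frac1p-\frac14\Big(\frac45\Big)^{p-4}\Big)\gamma^{p-2}x_s^p+\frac{\gamma^2\,\varepsilon\ell^5X_s^4\,\alpha_s(X)}{(1-4y_s)(1-\frac45\gamma x_s)}.\tag{6.6}$$
The coefficients in the series are positive, because $p(4/5)^{p-4}<4$ for $p\ge6$.

**Claim 6.1.** *On bounded subsets of $\{(X,\omega):X\ge0\}$, we have*
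$$\frac{\widetilde F}{\varepsilon\ell^5}\longrightarrow\widehat G(X,\omega):=G(X)+\frac1{4\varepsilon}\sum_{s=1}^n\lambda^s\omega_s^2$$
*in $C^2$, uniformly in the unknowns.*

*Proof.* We have $U_s''(\ell X_s)=\varepsilon\ell^3u_s''(X_s)(1+O(\ell))$. Both $U_s$ and $u_s$ vanish to first order at zero, so $U_s(\ell X_s)/(\varepsilon\ell^5)\to u_s(X_s)$ in $C^2$. By (6.6), $A_s/(\varepsilon\ell^5)\to X_s^4\alpha_s(X)$ in $C^2$.

The atoms of $\pi^{s'}$ are $O(\ell^2)$. For $q=O(\ell^2)$, it follows that
$$E_s''(q)=\big(\beta\Delta^{s'}_\pi(q)\big)^{-2}-1-2q=O(\ell^2),$$
and so $E_s'(q)=O(\ell^4)$ and $E_s(q)=O(\ell^6)$. By (6.1), $q^{s'}/\ell^2$ is bounded in $C^2$ as a function of $(X,\omega)$. Hence $E_s(q^{s'})$ is $O(\ell^6)$ in $C^2$. Finally, $y_s\to0$ in $C^2$. □ (Claim)

**Claim 6.2.** *Assume (6.2), and let $\varepsilon$ be small in terms of $V$ and the proportions. For small $\ell$, on the whole domain of $F_\pi$,*
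$$\widetilde F\ge\varepsilon\ell^5V(X)+c\,\ell^5|\omega|^2-C\ell^6|X|^4.$$

*Proof.* By (6.4), we have $U_s\ge0$. In (6.6), the factor multiplying $\varepsilon\ell^5X_s^4\alpha_s(X)$ is $1+O(|x|+\ell)$, and $\ell\alpha_s(X)=O(|x|+\ell)$. Therefore
$$\sum_s\lambda^sA_s\ge c_1|x|^6+\varepsilon\ell^5V(X)-C_1\varepsilon|x|^4(|x|^2+\ell^2),$$
where $c_1,C_1>0$ depend only on $V$ and the proportions. Take $\varepsilon\le c_1/C_1$, so that the terms in $|x|^6$ can be dropped.

Since $\Delta_\pi^{s'}(q)\le1-q$, we have $E_s''(q)\ge(\beta^{-2}-1)(1+2q)\ge-C\ell^2$ on $[0,1)$. With (6.1), this gives
$$E_s(q^{s'})\ge-C\ell^2(x_s^4+\ell^5\omega_s^2).$$
Insert these bounds into (6.5), and recall that $1-4y_s\ge1/10$. □ (Claim)

*Proof of Proposition 2.9.* In addition to (6.2), require that $\widetilde F/(\varepsilon\ell^5)$ and its derivatives in $(X_s,\omega_s)_{s\le r}$ vanish at $q_1,\dots,q_k$. By Claim 6.1 and (6.3), these equations converge uniformly to
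$$\widehat G(X^i,\omega^i)=0,\qquad\partial_sG(X^i)=0,\qquad\frac{\lambda^s}{2\varepsilon}\omega_s^i=0,\qquad X_s^k=\theta-\tau_s.$$
The limiting system has invertible derivative by Lemma 4.4(a). So (P) provides solutions converging to the base values, and we fix the unknowns accordingly.

The summands of (6.5) with index at most $r$ do not involve the later coordinates. A summand with index $s>r$ is $O(X_s^2+\omega_s^2)$. Hence $\widetilde F$ and its full gradient vanish at every $q_i$, including $q_0=0$. By (6.4), the function $Q$ is nonnegative and convex in $X$, and it also vanishes to first order at every $q_i$.

Consider any point at which $F_\pi\le0$. Then $\widetilde F\le0$ there. By Claim 6.2 and the quintic growth of $V$, its coordinates $(X,\omega)$ lie in a bounded set independent of $\ell$. By Claim 6.1 and (2.2), for small $\ell$ they lie in a small fixed ball around one of the zeros of $\widehat G$. On the part of this ball where $X\ge0$, the Hessian of $\widetilde F+Q$ is positive definite. So the point must be the corresponding $q_i$.

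We have shown that $F_\pi\ge0$, with equality exactly at the $k+1$ atoms of $\pi$. By Lemma 3.1, $\pi$ is the minimizer. The change of variables (6.1) is a diffeomorphism, and it therefore preserves positive definiteness of the Hessian at a critical point. Thus $\beta^2\xi_{\varepsilon,\ell}$ is regular. ∎

## References

[1] P. M. Aronow and P. Lopatto. Replica symmetry breaking at arbitrary depth. arXiv:2609.05317.

[2] A. Auffinger and Q. Zeng. Existence of two-step replica symmetry breaking for the spherical mixed $p$-spin glass at zero temperature. *Comm. Math. Phys.* 370 (2019).

[3] E. Bates and Y. Sohn. Crisanti–Sommers formula and simultaneous symmetry breaking in multi-species spherical spin glasses. *Comm. Math. Phys.* 394 (2022). arXiv:2109.14791.

[4] E. Bates and Y. Sohn. Free energy in multi-species mixed $p$-spin spherical models. *Electron. J. Probab.* 27 (2022).

[5] E. Bolthausen and N. Kistler. On a nonhierarchical version of the generalized random energy model. *Ann. Appl. Probab.* 16 (2006).

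[6] H.-B. Chen, V. Issa, and J.-C. Mourrat. The convex structure of the Parisi formula for multi-species spin glasses. arXiv:2508.06397.

[7] H.-B. Chen, V. Issa, and J.-C. Mourrat. The convex structure of the Crisanti–Sommers formula for multi-species spin glasses. arXiv:2612.07384.

[8] H.-B. Chen and J.-C. Mourrat. Simultaneous replica-symmetry breaking for vector spin glasses. arXiv:2411.14105.

[9] H.-B. Chen and J.-C. Mourrat. Free energy of non-convex multi-species spherical spin glasses. arXiv:2609.32710.

[10] A. Crisanti and H.-J. Sommers. The spherical $p$-spin interaction spin glass model: the statics. *Z. Phys. B* 87 (1992).

[11] A. Jagannath and I. Tobasco. Bounds on the complexity of replica symmetry breaking for spherical spin glasses. *Proc. Amer. Math. Soc.* 146 (2018). Numbering follows arXiv:1607.02134.

[12] H. Kim. On the de Almeida–Thouless transition surface in the multi-species SK model with centered Gaussian external field. arXiv:2509.18066.

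[13] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, Academic Press, 1972.

[14] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *Proc. ICML*, 2012.

[15] J. Hubbard. Calculation of partition functions. *Phys. Rev. Lett.* 3 (1959).

[16] M. Talagrand. Multiple levels of symmetry breaking. *Probab. Theory Related Fields* 117 (2000).

[17] M. Talagrand. Free energy of the spherical mean field model. *Probab. Theory Related Fields* 134 (2006).

[18] Y. Zhou. The spherical mixed $p$-spin glass at zero temperature. arXiv:2303.04943.
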